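\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\newcommand{\al}{\alpha}
\newcommand{\bt}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\dl}{\delta}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\score}{sc}

\title{Stable Finite-Alphabet LDPC Decoders with Missing Connections
Follow Density Evolution for Exponentially Many Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density evolution for LDPC decoders with missing connections is justified by a concentration inequality whose exponent decays exponentially with the number of iterations. At blocklength $n$ it covers only $O(\log n)$ iterations. We remove this dependence for bounded-degree ensembles and time-invariant finite-alphabet decoders that are stable, meaning that density evolution converges and an explicit matrix at its limit has spectral radius below one. For such decoders the error rate deviates from density evolution by more than $\zeta\ge\gamma n^{-a}$ with probability at most $2\ee^{-\bt\zeta^2n}$, where $\bt,\gamma,a>0$ do not depend on the iteration. This holds at every iteration for permanent faults, and for $\ee^{\bt n}$ iterations for transient faults. For the peeling decoder with missing connections, stability is also necessary, and it fails at only finitely many channel parameters for each fault rate. The exponential horizon cannot be removed: for some stable $(3,6)$ peeling decoders, permanent and transient faults of the same rate give erasure fractions of at least $1/4$ and at most $1/100$, respectively, at exponentially late iterations. We also evaluate the stability condition for Gallager A and B decoders.
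\end{abstract}

\begin{IEEEkeywords}
Concentration of measure, decoding, density evolution, message passing, transient faults
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{} message-passing decoder for a low-density parity-check (LDPC) code \cite{Gallager} is a circuit laid out along the Tanner graph. A wire of this circuit may be broken from the start, or it may drop a message now and then because of a timing error. Chang, Chatterjee, and Varshney \cite{CCV} modeled these defects as permanently and transiently missing connections. Building on \cite{RU01,Varshney}, they proved that after $\ell$ iterations the fraction of incorrect messages is within $\zeta$ of its density evolution value, except with probability
\begin{equation}
\label{eq:old}
2\ee^{-\bt(\ell)\zeta^2n},\qquad\text{provided } n>2\gamma(\ell)/\zeta
\end{equation}
\cite[Thms.~1--3]{CCV}. They also showed that the two fault models are asymptotically equivalent for each fixed $\ell$ \cite[Thm.~4]{CCV}.

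The constant $\bt(\ell)$ decays exponentially in $\ell$, so \eqref{eq:old} is empty beyond a constant multiple of $\log n$ iterations. Yet thresholds and residual error rates are read off from the limit $\ell\to\infty$. The gap matters most for transient faults. Such a decoder never comes to rest: new faults enter at every iteration, and their effects can travel around the cycles of the graph.

The constants in inequalities of this type have been tightened \cite[Sec.~2.5.5]{RS}, and the method has been extended to other networks with lost messages \cite{AP}, in both cases with the number of iterations fixed. Two lines of work allow that number to grow. The first uses graph expansion, for fault-free decoders \cite{BM} and for faulty memories \cite{CV}. In this line, Korada and Urbanke \cite{KU} exchange the limits in $n$ and $\ell$ for fault-free decoders below threshold, under conditions that require large variable degrees or restrict the channel further. The second line is closest to our work. It studies warning propagation, that is, deterministic finite-alphabet message passing, and shows that near a stable fixed point almost all messages have settled after a bounded number of rounds \cite{CCKLR,CLR}. Permanent faults are close to that setting, so for them our contribution is the exponential bound and not the qualitative convergence. Under transient faults the messages do not settle, and a different argument is needed.

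We consider bounded-degree ensembles and time-invariant finite-alphabet decoders. We call a decoder \emph{stable} if density evolution converges and, at its limit, the effect of altering one message dies out at a geometric rate (Def.~\ref{def:stable}). Our results are as follows.
\begin{itemize}
\item For a stable decoder, the bound $2\ee^{-\bt\zeta^2n}$ holds for all $\zeta\ge\gamma n^{-a}$, with $\bt,\gamma,a$ independent of $\ell$. It holds for every $\ell$ under permanent faults and for $\ell\le\ee^{\bt n}$ under transient faults (Thm.~\ref{thm:main}). The limiting error rate need not be small. The two fault models are therefore equivalent for exponentially many iterations (Thm.~\ref{thm:equiv}).
\item For the peeling decoder with missing connections, such a bound holds if and only if the decoder is stable. For each fault rate this excludes only finitely many erasure probabilities (Thm.~\ref{thm:peel}).
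\item There are stable peeling decoders for which, at exponentially late iterations, transient faults give far fewer erasures than density evolution predicts, while permanent faults do not (Thm.~\ref{thm:horizon}).
\end{itemize}
For a fixed $\ell$, \eqref{eq:old} needs neither stability nor a finite alphabet, and it allows smaller $\zeta$. We do not improve on it in those respects.

Several ingredients come from earlier work. The stability matrix is the two-point matrix used by Warren \cite{Warren} to decide endogeny of recursive tree processes \cite{AB}, and it corresponds to the branching process of changes in \cite{CCKLR,CLR}. Tracing wrong messages back through a witness appears in \cite{KU}, and our summation over witnesses is in the spirit of \cite{MT}. Restarting a process with the same randomness is the device behind coupling from the past \cite{PW}. The final step uses Talagrand's convex distance inequality \cite{Talagrand}. The new ingredient is Lem.~\ref{lem:contract}, which bounds the long-run effect of corrupting any small set of nodes by a sum of weights with bounded mean square.

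Sec.~\ref{sec:bg} sets up the model and Sec.~\ref{sec:tools} states the general theorems. Secs.~\ref{sec:peel} and \ref{sec:gal} treat the peeling and Gallager decoders, and Sec.~\ref{sec:concl} lists open questions. The appendices prove Thm.~\ref{thm:main}.

\section{Background}
\label{sec:bg}

\subsection{Code Ensemble and Channel}
We use the standard ensemble $G^n(\lambda,\rho)$ with edge-perspective degree distributions $\lambda(x)=\sum_d\lambda_dx^{d-1}$ and $\rho(x)=\sum_d\rho_dx^{d-1}$. All degrees lie between $2$ and a constant $D$. There are $n$ variable nodes and $N$ edges, so $2n\le N\le Dn$ and the graph has at most $N$ nodes. We take $n$ such that the node counts $\lambda_dN/d$ and $\rho_dN/d$ are integers. A uniformly random permutation joins the variable sockets to the check sockets. Parallel edges count as a cycle. The channel is memoryless with a finite output alphabet, and the all-one codeword is sent. For symmetric channels and decoders this loses no generality \cite[Prop.~1]{CCV}.

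An \emph{arc} is a directed edge, identified with the socket at its tail. An arc $f$ \emph{feeds} an arc $e$ if the head of $f$ is the tail of $e$ and the two lie on different edges.

\subsection{Message-Passing Decoder}
Variable nodes, and the arcs leaving them, are \emph{active} at even steps $t=0,2,\dots$. Check nodes and the arcs leaving them are active at odd steps. Iteration $\ell\ge1$ consists of steps $2\ell-1$ and $2\ell$.

A node $u$ has a state $\omega_u(t)=(\sigma_u,\xi_u(t))$, with a permanent part $\sigma_u$ and a transient part $\xi_u(t)$. All these variables are independent and take finitely many values, and their laws depend only on the side and degree of $u$. The channel output is part of $\sigma_u$. The \emph{label} of $u$ is its whole sequence of states. A \emph{sample} consists of the permutation and all labels. The decoder is \emph{permanent} if the transient parts are constant.

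Messages lie in a finite alphabet. An active arc $e$ with tail $u$ carries
\begin{equation}
\label{eq:rule}
X_t(e)=\Phi\big(\omega_u(t),\,(X_{t-1}(f))_{f\text{ feeds }e}\big),
\end{equation}
and initially $X_0(e)=\Phi_0(\omega_u(0))$. The maps may depend on the side and degree of $u$ and on the socket number of $e$, but not on $t$ or $n$.

For even $s$, the \emph{restart} $X^s$ is initialized by $\Phi_0(\omega_u(s))$ at step $s$ and then follows \eqref{eq:rule} on the same sample. Thus $X^0=X$. Let $\Delta_t(X',X'')$ be the number of active arcs on which two arrays of messages differ at step $t$. If both obey \eqref{eq:rule} at step $t+1$, then
\begin{equation}
\label{eq:growth}
\Delta_{t+1}(X',X'')\le D\,\Delta_t(X',X'').
\end{equation}

Performance is measured by a sum over the variable nodes,
\[
Z_\ell=\sum_v\psi\big(\omega_v(2\ell),\,(X_{2\ell-1}(f))_{f\text{ enters }v}\big),
\]
where $\psi$ is any function with values in $[0,1]$. One example is the number of symbol errors. Another is the number of incorrect variable-to-check messages at step $2\ell$, divided by $D$. We write $E_\ell$ for the fraction of these $N$ messages that are incorrect. Bounds for $Z_\ell/n$ apply to $E_\ell$ after a change of constants.

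\subsection{Missing Connections}
As in \cite{CCV}, each wire is missing independently with probability $\al$, and a missing wire delivers the erasure symbol ``?'' in both directions. The missing wires are drawn once in the permanent model and afresh at each iteration in the transient model. We record the status of a wire in the state of its check node, which erases the affected input and output. Both models are then instances of \eqref{eq:rule}, and $E_\ell$ refers to the messages as computed by the variable nodes. The framework also includes noisy gates and mixtures of the two fault types.

\section{Performance Analysis Tools}
\label{sec:tools}

\subsection{Density Evolution}
Put $\pi_d(t)=\lambda_d/d$ for even $t$ and $\pi_d(t)=\rho_d/d$ for odd $t$. This is the probability that a uniform active socket belongs to a node of degree $d$ and has a given number there. Let $\mu_0$ be the law of the initial message at such a socket. For $t\ge1$, let $\mu_t$ be the law of \eqref{eq:rule} at such a socket when the inputs are independent with law $\mu_{t-1}$. Let $q_\ell$ be the mean of $\psi$ at a uniform variable node whose inputs are independent with law $\mu_{2\ell-1}$. These quantities involve the law of a state at one step only, so they are the same for permanently and transiently missing connections.

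\subsection{Stability}
For $t\ge1$ define a nonnegative matrix, indexed by ordered pairs of distinct messages, by
\[
M_t\big[(\ma,\mb),(\ma',\mb')\big]=\sum_d\pi_d(t)\sum_{1\le i\ne j\le d}
\Pr\big[\Phi_{ij}(\ma)=\ma',\ \Phi_{ij}(\mb)=\mb'\big].
\]
Here $\Phi_{ij}(\ma)$ is the output on socket $j$ of an active node of degree $d$ that receives $\ma$ on socket $i$. The state of the node and its other $d-2$ inputs, which are independent with law $\mu_{t-1}$, are shared by the two evaluations. So $M_t$ counts the expected number of altered outputs caused by one altered input.

\begin{defin}[Stability]
\label{def:stable}
The decoder is \emph{stable} if $\mu_{2\ell}$ converges and the spectral radius $\kappa$ of $M=\lim_\ell M_{2\ell+1}M_{2\ell+2}$ is less than $1$.
\end{defin}

The limit $M$ exists by continuity whenever $\mu_{2\ell}$ converges. Stability does not depend on whether the missing connections are permanent or transient.

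\subsection{Concentration around the Cycle-Free Case}

\begin{thm}[Concentration Uniformly in the Iteration]
\label{thm:main}
For a stable decoder there are constants $\bt,\gamma,a>0$, depending only on $\lambda$, $\rho$, the update maps, and the laws of the states, such that
\begin{equation}
\label{eq:main}
\Pr\big[|Z_\ell-nq_\ell|>n\zeta\big]\le2\ee^{-\bt\zeta^2n}
\end{equation}
for all $n$, all $\zeta\ge\gamma n^{-a}$, and all $1\le\ell\le\ee^{\bt n}$. If the decoder is permanent, \eqref{eq:main} holds for all $\ell\ge1$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:conc}, which uses Appendices~\ref{app:prob} and \ref{app:contract}.
\end{IEEEproof}

The order $\zeta^2n$ of the exponent is best possible in general, since $Z_\ell$ is binomial when $\psi$ indicates a channel error.

The proof compares two runs of the decoder and traces their disagreements backward in time. A small subgraph of a random graph has few branch points besides those forced by its leaves, so a suitably thinned trace consists mostly of long paths. Along each path a single altered message has survived, which stability makes unlikely. It follows that small disagreements shrink. We use this twice. Over windows of constant length, it keeps the decoder close to its recent restarts for an exponentially long time. Over one window of logarithmic length, it gives the weighted Lipschitz bound that Talagrand's inequality requires.

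\subsection{Transient and Permanent Faults}

\begin{thm}[Equivalence for Exponentially Many Iterations]
\label{thm:equiv}
For a stable decoder with missing connections, let $Z_\ell^{\mathrm T}$ and $Z_\ell^{\mathrm P}$ denote $Z_\ell$ in the transient and permanent models. There are $C,\bt,a>0$ such that
\[
\max_{1\le\ell\le\ee^{\bt n}}\tfrac1n\EE\big|Z_\ell^{\mathrm T}-Z_\ell^{\mathrm P}\big|\le Cn^{-a}
\]
under any coupling of the two models.
\end{thm}
\begin{IEEEproof}
Choose constants in Thm.~\ref{thm:main} that serve both models, with $a\le1/2$. Integrating \eqref{eq:main} over $\zeta$ gives $\EE|Z_\ell/n-q_\ell|=O(n^{-a})$ in each model, and $q_\ell$ is common to both.
\end{IEEEproof}

\section{Peeling Decoder}
\label{sec:peel}
Consider the erasure channel BEC$(\ep)$, with $0<\ep<1$ and $0<\al<1$. The messages are $+1$ and ``?''. A check node sends ``?'' if any of its wires is missing or any other input is ``?''. A variable node sends ``?'' if its channel output and all other inputs are ``?''. Initially it sends its channel output.

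\subsection{Density Evolution Equation}
As in \cite{CCV}, the erasure probability $x_\ell=\mu_{2\ell}(?)$ satisfies $x_0=\ep$ and
\[
x_{\ell+1}=\ep g_\al(x_\ell),\qquad
g_\al(x)=\lambda\big(1-(1-\al)\rho((1-\al)(1-x))\big).
\]
Since $g_\al$ is increasing and at most $1$, the sequence decreases to the largest fixed point $x^*$ of $\ep g_\al$ in $[0,1]$.

The matrices $M_t$ are $2\times2$, and each has equal row sums. In the limit the row sum is $(1-\al)^2\rho'((1-\al)(1-x^*))$ at check nodes. At variable nodes it is $\ep\lambda'(y^*)$, where $y^*$ is the limiting erasure probability of a check message. Hence
\[
\kappa=\ep g_\al'(x^*).
\]
We always have $\kappa\le1$, because $\ep g_\al(x)<x$ for $x^*<x\le1$.

\subsection{Fixed Points}

\begin{thm}[Stability Is Necessary and Sufficient]
\label{thm:peel}
For the peeling decoder in either fault model, the conclusion of Thm.~\ref{thm:main} holds if and only if $\ep g_\al'(x^*)<1$. For each $\al\in(0,1)$, this is true for all but finitely many $\ep\in(0,1)$.
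\end{thm}
\begin{IEEEproof}
Sufficiency is Thm.~\ref{thm:main}. If $\kappa=1$, then $x^*$ is a root of the polynomial $g_\al(x)-xg_\al'(x)$, which is nonzero because $g_\al(0)>0$. Since $\ep=x^*/g_\al(x^*)$, only finitely many $\ep$ are possible.

For necessity, suppose $\kappa=1$. Then $x/g_\al(x)$ has zero derivative at $x^*$. For small $h>0$, put $\ep'=(x^*+h)/g_\al(x^*+h)=\ep+O(h^2)$. Density evolution at $\ep'$ never falls below its fixed point $x^*+h$. Fix $\ell$ with $x_\ell\le x^*+h/4$, and let $A=\{E_\ell>x_\ell+h/2\}$. Let $P$ and $P'$ be the laws of the sample at $\ep$ and $\ep'$. By concentration at fixed $\ell$ (Lem.~\ref{lem:local}), $P'(A)\to1$. The relative entropy of $P'$ with respect to $P$ is $O(h^4)n$, so data processing gives
\[
P'(A)\ln(1/P(A))\le O(h^4)n+\ln2 .
\]
Thus $P(A)\ge\ee^{-O(h^4)n}$ for large $n$. For any $\bt>0$, this exceeds $2\ee^{-\bt h^2n/4}$ if $h$ is small and $n$ is large.
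\end{IEEEproof}

\subsection{Performance at Exponential Times}
The next result shows that the restriction on $\ell$ in Thms.~\ref{thm:main} and \ref{thm:equiv} is needed. Given enough time, the transient decoder meets a stretch of iterations with no missing wire. During that stretch it passes the fixed point at which density evolution stops.

\begin{thm}[Failure of Equivalence]
\label{thm:horizon}
Consider the $(3,6)$-regular ensemble. For every $\vartheta>0$ there are $\ep\in(0,1/2)$ and $\al\in(0,1)$ for which the peeling decoder is stable, $x_\ell>1/4$ for all $\ell$, and, as $n\to\infty$, uniformly in $\ell\ge\ee^{\vartheta n}$,
\begin{align*}
\Pr[E_\ell\ge1/4]&\to1\quad\text{with permanently missing connections},\\
\Pr[E_\ell\le1/100]&\to1\quad\text{with transiently missing connections}.
\end{align*}
\end{thm}
\begin{IEEEproof}
Here $g_\al(x)=(1-(1-\al)^6(1-x)^5)^2$. The set of erased messages is monotone in the erased inputs, the channel erasures, and the missing wires. At an even step $s$, every message erased in $X$ is erased in $X^s$, and by monotonicity this persists. Hence $E_\ell$ is stochastically nonincreasing in $\ell$. For the transient claim we may therefore decrease $\vartheta$ and take $\ell=\lfloor\ee^{\vartheta n}\rfloor$.

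\emph{An auxiliary decoder.} Consider the transient peeling decoder with erasure probability $1/2$, fault rate $10^{-3}$, and all initial messages equal to $+1$. On $[0,10^{-3}]$ its density evolution map is at most $\frac12(0.011)^2<10^{-3}$, and the derivative is at most $0.055$. So its erasure probability increases to a limit below $10^{-3}$, and it is stable. Apply Lem.~\ref{lem:trap} to it with some $\nu\le10^{-3}$, obtaining $K,\eta,c$, and assume $\vartheta\le c/2$. By Lem.~\ref{lem:local}, with probability tending to one its restart from step $2\ell-2K$ has at most $N/500$ erasures at step $2\ell$. Therefore the following holds with probability tending to one:
\begin{itemize}
\item[$(*)$] Every array that has at most $\eta N$ erasures at some even step $s'\le2\ell-2K$, and then follows the auxiliary update rule, has at most $N/100$ erasures at step $2\ell$.
\end{itemize}

\emph{Choice of parameters.} The fault-free threshold is $\ep_0=\min_{0<x\le1}x/g_0(x)\approx0.4294$, attained at $\bar x\approx0.2606$ \cite[Ch.~3]{RU08}. Since $(1-\bar x)^5>1/5$, we have $g_\al(\bar x)\ge(1+\al/2)g_0(\bar x)$. For $0<\al\le10^{-3}$, Thm.~\ref{thm:peel} lets us choose
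\[
\ep_0(1-\al/4)\le\ep\le\ep_0(1-\al/8)
\]
so that the decoder is stable. Then $\ep g_\al(\bar x)\ge\bar x$, so $x_\ell\ge\bar x>1/4$ for all $\ell$. The permanent claim follows from Thm.~\ref{thm:main}.

Let $k$ be the number of iterations that fault-free density evolution at $\ep$ needs to fall below $\eta/2$. Its decrement at $x$ is at least
\[
\big(x-\ep_0g_0(x)\big)+\al\ep_0g_0(x)/8 .
\]
The first term is nonnegative and has finitely many zeros in $[\eta/2,1]$. For any $h>0$, the recursion spends $O(h/\al+1)$ of these $k$ iterations within distance $h$ of those zeros. The number of remaining iterations is bounded independently of $\al$. Hence $\al k\to0$ as $\al\to0$. Fix $\al$ so small that $(1-\al)^{3k}\ge\ee^{-\vartheta/2}$.

\emph{Escape.} Since $N=3n$, a block of $k$ iterations has no missing wire with probability at least $\ee^{-\vartheta n/2}$. The first $\ell-K$ iterations contain $\lfloor(\ell-K)/k\rfloor$ independent blocks, so one of them is fault-free with probability tending to one. Also with probability tending to one, $k$ fault-free iterations started from the channel output leave at most $\eta N$ erasures. This last event depends only on the graph and the channel. By monotonicity, the actual decoder then has at most $\eta N$ erasures at the last step $s'$ of the fault-free block.

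Couple the two decoders on the same graph so that every channel erasure and missing wire of the actual decoder also occurs in the auxiliary one. Continuing from step $s'$ by the auxiliary rule can only add erasures, so $(*)$ gives $E_\ell\le1/100$.
\end{IEEEproof}

\section{Gallager A and B Decoders}
\label{sec:gal}
Consider the binary symmetric channel BSC$(\ep)$, with $\ep<1/2$ and $0\le\al<1$. A check node sends ``?'' if any of its wires is missing or any other input is ``?''. Otherwise it sends the product of its other inputs. A variable node of degree $d$ with channel output $y$ sends $y$ initially. Afterwards, under Gallager B, it sends $-y$ if at least $b_d$ other inputs equal $-y$, and it sends $y$ otherwise. Under Gallager A, sending $-y$ also requires that no other input equal $y$. The thresholds $b_d$ are fixed.

\subsection{Density Evolution Equation}
If variable messages are wrong with probability $x$, a check message equals $\pm1$ with probability
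\[
p_\pm(x)=\tfrac{1-\al}{2}\big[\rho(1-\al)\pm\rho((1-\al)(1-2x))\big].
\]
Let $\varphi_\al(x)$ be the resulting probability that a variable node sends $-1$. Then $x_0=\ep$ and $x_{\ell+1}=\varphi_\al(x_\ell)$. Changing an input from $+1$ to $-1$ can change the output only from $+1$ to $-1$. Hence $\varphi_\al$ is nondecreasing on $[0,1/2]$.

\begin{prop}
\label{prop:gal}
If $x_\ell\to x^*<1/2$, then
\[
\kappa=\varphi_\al'(x^*)\,\frac{\rho'(1-\al)}{\rho'((1-\al)(1-2x^*))}.
\]
For regular check degree $d_{\mathtt c}$, stability thus means $\varphi_\al'(x^*)<(1-2x^*)^{d_{\mathtt c}-2}$.
\end{prop}
\begin{IEEEproof}
Variable nodes never send ``?'', so only the columns $(+1,-1)$ and $(-1,+1)$ of $M$ can be nonzero. Hence $\kappa$ is the common row sum of the corresponding $2\times2$ block. A check node passes on a sign change exactly when all its wires are present, which contributes the factor $(1-\al)^2\rho'(1-\al)$. A variable node contributes the expected number $J$ of inputs at which $+1$ and $-1$ give different outputs. Since the rule is monotone and $p_++p_-$ does not depend on $x$,
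\[
\varphi_\al'(x^*)=Jp_-'(x^*)=J(1-\al)^2\rho'((1-\al)(1-2x^*)).
\]
Eliminating $J$ gives the formula.
\end{IEEEproof}

\subsection{Performance Analysis}
Suppose the fault-free recursion satisfies $\varphi_0(x)<x$ on $(0,\ep]$ and $\varphi_0'(0)<1$. Then for small $\al$ the sequence $x_\ell$ decreases, and $x^*\to0$ and $\kappa\to\varphi_0'(0)$ as $\al\to0$. So Thms.~\ref{thm:main} and \ref{thm:equiv} apply for all sufficiently small fault rates.

Explicit ranges are easy to check. Take the $(3,6)$ ensemble with $b_3=2$, so that a node sends $-y$ exactly when both other inputs equal $-y$. Let $\ep\le0.025$ and $\al\le0.02$, which includes the fault rate simulated in \cite{CCV}. Put $u=(1-\al)^{12}\ge0.78$ and $z=(1-(1-2x)^5)/2\le5x$. For $x\le0.025$,
\[
\varphi_\al(x)=\ep(1-u)+u\big(2\ep z+(1-2\ep)z^2\big)\le0.0055+0.195x+19.5x^2 .
\]
The right side is less than $x$ at $x=0.01$ and at $x=0.025$, hence also in between. So $x_\ell$ stays in $[0,0.025]$ and converges monotonically to some $x^*<0.01$. At this limit
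\[
\kappa=10u\big(\ep(1-z)+(1-\ep)z\big)\le10(\ep+5x^*)\le3/4,
\]
and the decoder is stable throughout the range.

\section{Conclusion}
\label{sec:concl}
For stable finite-alphabet decoders on bounded-degree ensembles, concentration around density evolution does not weaken as decoding proceeds. It holds at all iterations under permanent faults and for exponentially many under transient faults, after which the two models can separate. We have not optimized the constants. It remains open whether the range $\zeta\ge\gamma n^{-a}$ can be extended to $a=1/2$, what happens for general decoders with $\kappa\ge1$, and whether the method extends to continuous messages.

\appendices

\section{Probabilistic Tools}
\label{app:prob}
The first three lemmas are standard, and we include proofs of the forms we need. For a node $v$, let $\mathcal T_v$ be the following random tree. Its root has the side and degree of $v$. Each free socket is joined to a new node on the opposite side, whose degree is drawn from $\lambda$ or $\rho$, through a uniform socket of that node. Labels are independent. A message sent toward the root at step $t$ depends only on the subtree behind it and has law $\mu_t$.

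\begin{lemma}[Local Statistics, after \cite{RU01}]
\label{lem:local}
There is $\Gamma=\Gamma(D)$ with the following property. Let $F_v\in[0,1]$ be a function of the ball of radius $\varrho\ge1$ around $v$, with its degrees, socket numbers, and labels. Then for all $z>0$,
\[
\Pr\Big[\Big|\sum_vF_v-\sum_v\EE_{\mathcal T_v}F_v\Big|>zN\Big]\le2\exp(-z^2N/\Gamma^\varrho).
\]
\end{lemma}
\begin{IEEEproof}
The ball has at most $k=D^{\varrho+2}$ sockets. Exposing them one at a time couples it with the ball in $\mathcal T_v$, with failure probability $O(k^2/N)$. So the mean of $\sum_vF_v$ is within $O(k^2)$ of its tree value. Changing one label or switching two edges affects $O(k)$ terms. Azuma's inequality for the martingale that exposes the edges and then the labels bounds a deviation of $zN/2$ from the mean by $2\exp(-\Omega(z^2N/k^2))$. If $\Gamma$ is large, the claimed bound is trivial unless $zN/2$ exceeds the $O(k^2)$ bias.
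\end{IEEEproof}

\begin{lemma}[Small Subgraphs Are Sparse]
\label{lem:sparse}
For every $r\ge1$ there is $\dl_0>0$ such that, for all $z>0$, with probability at least $1-\ee^{-z}$ every subgraph with $k\le\dl_0N$ nodes has at most $(1+1/r)k+z$ edges.
\end{lemma}
\begin{IEEEproof}
There are at most $(\ee N/k)^k$ sets of $k$ nodes. A given set spans at least $j$ edges with probability at most $2^{Dk}(Dk/N)^j$. The sets of size $k$ therefore contribute at most $[\ee D2^D(Dk/N)^{1/r}]^k(Dk/N)^z$. This is at most $2^{-k}\ee^{-z}$ if $\dl_0$ is small.
\end{IEEEproof}

For samples $\bx$ and $\by$, let $B(\bx,\by)$ be the set of nodes that have different labels in the two samples or have a socket with different partners. For weights $w$ on the nodes, write $w(B)=\sum_{v\in B}w(v)$. In the next lemma labels are truncated to finitely many steps, so the sample space is finite.

\begin{lemma}[Convex Distance, cf.\ \cite{McDiarmid}]
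\label{lem:convex}
Let $\Pr[A]=p>0$. With probability at least $3/4$, the sample $\bx$ has the following property: for every choice of weights $w\ge0$ there is $\by\in A$ with
\[
w(B(\bx,\by))\le12\sqrt{D\ln(32/p)}\,\|w\|_2 .
\]
\end{lemma}
\begin{IEEEproof}
Define $d(x,S)=\sup_c\min_{y\in S}\sum_{i:x_i\ne y_i}c_i$, where $c$ ranges over nonnegative unit vectors. Talagrand \cite[Thms.~4.1.1 and 5.1]{Talagrand} proved that
\[
\Pr[S]\Pr[d(x,S)>h]\le\ee^{-h^2/16},
\]
both for product measures and for uniform permutations. Take $h=4\sqrt{\ln(32/p)}$, so that the right side is $p/32$.

Write $\bx=(\pi,\omega)$ for the permutation and the labels. Let $\Pi$ be the set of permutations $\pi'$ whose section $A_{\pi'}$ has probability at least $p/2$. Then $\Pr[\Pi]\ge p/2$, and $\Pr[d(\omega,A_{\pi'})>h]\le1/16$ for each $\pi'\in\Pi$. By Markov's inequality, with probability at least $7/8$ the set $\Pi_\omega=\{\pi'\in\Pi:d(\omega,A_{\pi'})\le h\}$ has probability at least $p/4$. For such $\omega$, we have $d(\pi,\Pi_\omega)\le h$ with probability at least $7/8$.

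Suppose both events occur. Give each variable socket the sum of the weights at the two ends of its edge in $\bx$. This vector has norm at most $\sqrt{2D}\|w\|_2$. Choose $\pi'\in\Pi_\omega$ for these socket weights, and then $\omega'\in A_{\pi'}$ for the weights $w$. For $\by=(\pi',\omega')$ we get $w(B(\bx,\by))\le(\sqrt{2D}+1)h\|w\|_2$.
\end{IEEEproof}

From now on the decoder is stable, and constants may depend on the ensemble and the decoder. Part (b) below is a nonstationary version of the subcritical case of \cite[Thm.~1]{Warren}.

\begin{lemma}[Decay on the Tree]
\label{lem:decay}
There are $C_0\ge1$ and $\theta\in(0,1)$ such that:
\begin{itemize}
\item[(a)] for all $t\ge0$ and $j\ge1$, the entries of $M_{t+1}\cdots M_{t+j}$ sum to at most $C_0\theta^j$;
\item[(b)] for an arc $e$ entering the root of $\mathcal T_v$ and active at step $t\ge2$, the probability $p_t=\Pr[X^0_t(e)\ne X^2_t(e)]$ is at most $C_0\theta^t$.
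\end{itemize}
\end{lemma}
\begin{IEEEproof}
Choose $k$ such that all row sums of $M^k$ are at most $1/4$. For large even $t$, the row sums of $M_{t+1}\cdots M_{t+2k}$ are at most $1/2$. Every $M_t$ has row sums at most $D$. This proves (a).

For (b), let $t\ge2$ be even. A message at step $t+2k$ is determined by the top $2k$ levels of its computation tree and the messages entering those levels at step $t$. Given the top levels, the entering pairs $(X^0_t(f),X^2_t(f))$ are independent and identically distributed, with marginals $\mu_t$ and $\mu_{t-2}$. Replace the inputs $X_t^0(f)$ by $X_t^2(f)$ one at a time. A union bound gives
\[
p_{t+2k}\le\sum_{\ma\ne\mb}\Pr[(X^0_t,X^2_t)=(\ma,\mb)]\,c_t(\ma,\mb).
\]
Here $c_t(\ma,\mb)$ is the expected number of entering arcs on which $\ma$ and $\mb$ give different outputs, when the earlier inputs have law $\mu_{t-2}$ and the later ones have law $\mu_t$, all independently. Both laws converge to the same fixed point of density evolution, so $c_t(\ma,\mb)$ converges to a row sum of $M^k$. Thus $p_{t+2k}\le p_t/2$ for large even $t$. Together with $p_{t+1}\le Dp_t$, this proves (b).
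\end{IEEEproof}

\section{Contraction of Disagreements}
\label{app:contract}
Fix an integer $L\ge2$, an even step $s$, and a step $T$ with $s\le T\le s+4L+1$. Put
\[
Y=X^s,\qquad I=\{t:\max(s,T-2L)\le t\le T\}.
\]
No constant in this appendix depends on $L$, $s$, or $T$.

A \emph{path} is a sequence of arcs $e_0,\dots,e_j$, each feeding the next. Its \emph{inner nodes} are the tails of $e_1,\dots,e_j$. Place a message on $e_0$ at step $t$, and compute the message on each $e_i$ at step $t+i$ by \eqref{eq:rule}, reading all inputs other than $e_{i-1}$ from $Y$. The path \emph{conducts from step $t$} if some two messages on $e_0$ give different messages on $e_j$. Subpaths of a conducting path conduct from the corresponding steps.

\begin{defin}[Witness]
A \emph{witness} is a nonempty finite set $W$ of arcs whose edges form a tree, with the following data. Both arcs of an edge may belong to $W$.
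\begin{enumerate}
\item Each $e\in W$ has a step $\tau(e)\in I$ at which it is active. Either $e$ is a \emph{root}, or it has a \emph{parent} in $W$, which it feeds and whose step is $\tau(e)+1$. A root is \emph{early} if $\tau(e)<T$.
\item Some nodes of the tree are \emph{marked}. Each unmarked node has degree two in the tree, every arc of $W$ entering it has a parent, and every arc of $W$ leaving it has a child.
\item Every path in $W$ whose inner nodes are unmarked conducts from the step of its first arc.
\end{enumerate}
\end{defin}

For an integer $m\ge1$, the \emph{score} of a witness is
\begin{equation}
\label{eq:score}
\score(W)=|W|-m\cdot\#\{\text{marked nodes}\}-m\ln(2L)\cdot\#\{\text{early roots}\}.
\end{equation}
The \emph{weight} $w(v)$ is the maximum of $1$ and the scores of all witnesses with at most $L$ arcs whose tree contains $v$. Thus $1\le w(v)\le L$, and $w(v)$ is determined by the ball of radius $6L$ around $v$.

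\begin{lemma}[Tail of the Weights]
\label{lem:tail}
There are $m$ and $\chi>0$ such that, on $\mathcal T_v$, $\Pr[w(v)\ge z]\le\ee^{\chi(m-z)}$ for all $z$.
\end{lemma}
\begin{IEEEproof}
Marking $v$ preserves the definition of a witness and lowers the score by at most $m$. By Markov's inequality it suffices to show $\EE\sum_W\ee^{\chi\score(W)}\le1$, where the sum is over witnesses in which $v$ is marked.

A witness with $k\ge2$ marked nodes consists of $k-1$ \emph{links}, which join marked nodes through unmarked ones. By condition 2, each link is traversed completely, in one direction or in both, by a chain of arcs and their parents. The \emph{skeleton} of the witness records the following for each marked node, in depth-first order from $v$: its degree, the sockets used by links, the socket leading toward $v$, the directions in which its links are traversed, and, for each entering arc, whether it is an early root or another root, or else the socket of its parent. There are at most $Q^k$ skeletons, with $Q=Q(D)$.

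Fix a skeleton, the numbers $j_1,\dots,j_{k-1}\ge0$ of inner nodes on the links, and the steps of the early roots. These determine all steps $\tau(e)$. It remains to choose the degree and the two link sockets of every inner node. Each choice describes at most one set of arcs in $\mathcal T_v$. That set is present with probability at most the product, over the inner nodes, of $\lambda_d/d$ or $\rho_d/d$.

Condition on its presence, and select one traversed direction on each link. Whether this direction conducts depends only on the labels of the inner nodes of the link and on the subtrees attached to their other sockets. These subtrees are independent, and they are disjoint from the witness. So the events for different links are independent. Along one link, the two propagated messages form a Markov chain, in which the side inputs at step $t$ have law $\mu_{t-s}$. For a link with $j\ge1$ inner nodes and first step $t$, sum over degrees, sockets, and the initial pair of messages. The result is the sum of the entries of $M_{t-s+1}\cdots M_{t-s+j}$, which is at most $C_0\theta^j$ by Lem.~\ref{lem:decay}(a). A link with $j=0$ contributes $1\le C_0$.

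Define $\chi$ by $\ee^{2\chi}=\theta^{-1/2}$, and take $m\ge1/\chi$. An early root has at most $2L$ possible steps, which is offset by its factor $(2L)^{-\chi m}$. Since $|W|\le2\sum_i(j_i+1)$,
\[
\EE\sum_W\ee^{\chi\score(W)}\le\sum_{k\ge2}(Q\ee^{-\chi m})^k\Big(\sum_{j\ge0}C_0\theta^j\ee^{2\chi(j+1)}\Big)^{k-1}.
\]
The inner series converges, so the right side is at most $1$ for large $m$.
\end{IEEEproof}

Fix these $m$ and $\chi$. Put $r=96Dm$ and $\eta_L=\ee^{-\chi L/(16D)}$, and take $\dl_0$ from Lem.~\ref{lem:sparse}. By Lem.~\ref{lem:tail} there is a constant $C_1$ with $\EE_{\mathcal T_v}w(v)^2\le C_1-1$. A node $v$ is \emph{exceptional} if $w(v)\ge L/(8D)$ or its ball of radius $L$ contains a cycle. A sample is \emph{$(L,s,T)$-typical} if:
\begin{itemize}
\item[(T1)] $\sum_vw(v)^2\le C_1N$;
\item[(T2)] at most $\eta_LN$ nodes are exceptional;
\item[(T3)] every subgraph with $k\le\dl_0N$ nodes has at most $(1+1/r)k+\eta_LN$ edges.
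\end{itemize}
The root of $\mathcal T_v$ is exceptional with probability at most $\ee^{\chi m}\eta_L^2$, which is at most $\eta_L/2$ for large $L$. Apply Lem.~\ref{lem:local} to $w(v)^2/L^2$ with $z=L^{-2}$, and to the indicator of being exceptional with $z=\eta_L/2$. Together with Lem.~\ref{lem:sparse}, this gives a constant $\Gamma_1$ such that, for all sufficiently large $L$,
\begin{equation}
\label{eq:typical}
\Pr[\text{the sample is not $(L,s,T)$-typical}]\le5\exp(-N/\Gamma_1^L).
\end{equation}

The next lemma is deterministic. In particular, $B$ and $Y'$ may depend on the sample in any way.

\begin{lemma}[Contraction]
\label{lem:contract}
There are $\dl,c_3,C_3>0$ and $L_1$ such that, for $L\ge L_1$, both \eqref{eq:typical} and the following hold. Let the sample be $(L,s,T)$-typical, let $B$ be a set of nodes, and let $Y'$ be an array of messages on the steps in $I$. Suppose that, on arcs with tail outside $B$, the array $Y'$ obeys \eqref{eq:rule} at every step of $I$ except the first, and that it agrees with $Y$ on these arcs at step $s$ if $s>T-2L$. If $w(B)\le\dl N$ and $\Delta_t(Y,Y')\le\dl N$ for all $t\in I$, then
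\[
\Delta_T(Y,Y')\le C_3\big(w(B)+\ee^{-c_3L}N\big).
\]
\end{lemma}
\begin{IEEEproof}
Assume $L\ge r$. Let $S_t$ be the set of arcs on which $Y$ and $Y'$ differ at step $t\in I$. The hypotheses imply:
\begin{itemize}
\item[(P)] If $e\in S_t$, $t>T-2L$, and the tail of $e$ is outside $B$, then $t-1\in I$ and some arc of $S_{t-1}$ feeds $e$.
\end{itemize}

\emph{Step 1: Tracing back.} Discard from $S_T$ the arcs whose tails are exceptional or within distance $r$ of $B$. Among the rest, choose a maximal set $R$ whose tails are at pairwise distance greater than $2r$. Then
\begin{equation}
\label{eq:thin}
|S_T|\le D^{2r+2}(|R|+|B|+\eta_LN).
\end{equation}
Put $\Lambda_0=R$. For $0\le i<2L$, let $\Lambda_{i+1}$ consist of the arcs of $S_{T-i-1}$ that are in no earlier layer and feed an arc of $\Lambda_i$ with tail outside $B$. Choose one such fed arc as the parent. Give the arcs of $\Lambda_i$ the step $T-i$. Put $\mathcal A_j=\Lambda_0\cup\dots\cup\Lambda_j$ and $k_j=|\mathcal A_j|$.

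The balls of radius $r$ around the tails of $R$ are disjoint trees that avoid $B$. Within each of them, tracing back moves one edge farther from the center at each step, so it meets no arc of an earlier layer. By (P) it cannot stop. Thus every arc of $R$ has a descendant in each of the layers $1,\dots,r$, and $|R|\le k_j/r$ for $j\ge r$.

In Steps 2--4, fix $j$ with $r\le j\le2L$ and assume $k_j\le\dl_0N/2$.

\emph{Step 2: Marking.} Let $H$ be the graph formed by the edges of $\mathcal A_j$. It has at most $2k_j$ nodes. Call a node of $H$ \emph{special} if it lies in $B$, is the head of an arc of $R$, or is the tail of an arc of $\Lambda_j$. Mark the special nodes and the nodes of degree at least three in $H$.

Let $u$ be a node of $H$ that is not special. An arc of $\mathcal A_j$ entering $u$ has a parent, which leaves $u$ along another edge. If an arc $e\in\Lambda_i$ with $i\le j$ leaves $u$, then $i<j$. By (P) it is fed by an arc of $S_{T-i-1}$, and all such feeding arcs lie in $\mathcal A_j$. In either case $u$ has degree at least two. So all leaves of $H$ are special.

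If $u$ is unmarked, its degree is exactly two. Then exactly one arc of $S_{T-i-1}$ feeds $e$. That arc has a parent, which can only be $e$. All other inputs of $e$ at step $T-i-1$ agree in $Y$ and $Y'$. Consequently every path in $\mathcal A_j$ with unmarked inner nodes conducts: use the messages of $Y$ and $Y'$ on its first arc.

The number of nodes of degree at least three is at most the number of leaves plus twice the excess of edges over nodes. By (T3), this excess is at most $2k_j/r+\eta_LN$. There are at most $|B|+k_j/r+|\Lambda_j|$ special nodes. So the number of marked nodes is at most
\begin{equation}
\label{eq:marks}
6k_j/r+2(|B|+|\Lambda_j|+\eta_LN).
\end{equation}

\emph{Step 3: Cutting into pieces.} Call two arcs of $\mathcal A_j$ adjacent if they share a node. This graph on arcs has maximum degree at most $4D$, and the parent relations form a forest in it. Extend that forest to a spanning tree of each component.

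A tree with more than $L$ vertices and maximum degree at most $4D$ has an edge whose removal leaves two parts with at least $L/(4D)$ vertices each; take the edge from a centroid to its largest branch. Cut in this way until every piece has at most $L$ arcs. Each piece is then a whole component or has at least $L/(4D)$ arcs, and there are at most $4Dk_j/L$ cuts.

Whenever a parent relation is cut, declare the child to be an early root and mark its head. Parent relations at unmarked nodes remain inside pieces. By Step 2, every piece whose edges contain no cycle is therefore a witness. Define the score of the other pieces by \eqref{eq:score} as well.

A node belongs to at most $2D$ pieces. Take $L_1$ so large that $(2Dm+m\ln(2L))\,4D/L\le1/8$ for $L\ge L_1$. Since $2Dm\cdot6/r=1/8$, \eqref{eq:marks} gives
\begin{equation}
\label{eq:lower}
\sum_W\score(W)\ge\tfrac34k_j-4Dm(|B|+|\Lambda_j|+\eta_LN),
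\end{equation}
where the sum is over the pieces.

\emph{Step 4: Bounding the scores.} By (T2), the pieces all of whose nodes are exceptional have total size, and hence total score, at most $D\eta_LN$. They include every piece that contains a cycle. They also include every piece with $|W|\ge L/(4D)$ and $\score(W)>|W|/2$. The other pieces with at least $L/(4D)$ arcs contribute at most $k_j/2$.

Each remaining piece is a whole component and is a witness. Follow feeding arcs backward in it. Since its edges form a finite tree, this must end, and by (P) it ends at an arc whose tail $v$ is in $B$ or at an arc of $\Lambda_j$ with tail $v$. The score of the piece is at most $w(v)$, and different components give different nodes $v$. If $j\ge L$, the second case is impossible, because an arc of $\Lambda_j$ has $j$ ancestors in its component. By (T1) and the Cauchy--Schwarz inequality, the remaining pieces contribute at most $w(B)+\mathbf 1_{\{j<L\}}\sqrt{C_1N|\Lambda_j|}$.

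Put $U=w(B)+\eta_LN$. Comparing with \eqref{eq:lower} and using $|B|\le w(B)$, we obtain a constant $C_2\ge1$ such that
\begin{equation}
\label{eq:key}
k_j\le C_2\Big(U+|\Lambda_j|+\mathbf 1_{\{j<L\}}\sqrt{N|\Lambda_j|}\Big).
\end{equation}

\emph{Step 5: Conclusion.} Choose $\dl\le1$ with $(r+1)\dl\le\dl_0/2$ and $4C_2\sqrt\dl+\dl\le\dl_0/2$. Enlarge $L_1$ so that $\eta_L\le\dl$. Every layer has at most $\dl N$ arcs, so $k_r\le\dl_0N/2$. If $r\le j<2L$ and $k_j\le\dl_0N/2$, then \eqref{eq:key} gives $k_j\le4C_2\sqrt\dl\,N$, and hence $k_{j+1}\le\dl_0N/2$. By induction, \eqref{eq:key} holds for all $r\le j\le2L$.

Suppose $|R|\ge2C_2U$. For $L<j\le2L$, \eqref{eq:key} then gives $k_j/2\le C_2(k_j-k_{j-1})$, that is, $k_{j-1}\le(1-1/(2C_2))k_j$. Since $|R|\le k_L$ and $k_{2L}\le2N$, we have in all cases
\[
|R|\le2C_2U+2\big(1-1/(2C_2)\big)^LN .
\]
Substituting in \eqref{eq:thin} proves the lemma.
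\end{IEEEproof}

\section{Concentration: Permanent and Transient Faults}
\label{app:conc}

\begin{lemma}[Closeness to Recent Restarts]
\label{lem:trap}
For every $\nu\in(0,\dl]$ there are an integer $K\ge L_1$ and $\eta,c>0$ with the following property. For all sufficiently large $n$ and all $\ell\ge1$, there is an event $\mathcal E_\ell$ that depends on finitely many steps and has probability at least $1-\ell\ee^{-cn}$, or at least $1-\ee^{-cn}$ if the decoder is permanent. On $\mathcal E_\ell$, let $0\le s'\le s\le2\ell$ be even, and let $X'$ be any array that satisfies $\Delta_{s'}(X',X^{s'})\le\eta N$ and obeys \eqref{eq:rule} after step $s'$. Then
\begin{equation}
\label{eq:trap}
\Delta_t(X',X^s)\le\nu N\qquad\text{for }s+2K\le t\le s+4K.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose $K\ge L_1$ with $2C_0\theta^{2K}/(1-\theta)\le\nu/2$ and $C_3\ee^{-c_3K}\le\nu/(2D^2)$. Put $\eta=\nu D^{-4K}/2$. Let $\mathcal E_\ell$ be the event that, for every even $s\le2\ell$, the sample is $(K,s,s+4K)$-typical and
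\[
\Delta_t(X^s,X^{s+2})\le2C_0\theta^{t-s}N\qquad\text{for }s+2\le t\le s+4K+2 .
\]
By \eqref{eq:typical}, Lem.~\ref{lem:local}, and Lem.~\ref{lem:decay}(b), the conditions for one $s$ fail with probability exponentially small in $n$, uniformly in $s$. A union bound gives the stated probability. For a permanent decoder the conditions are the same for all $s$, so no union over $s$ is needed.

On $\mathcal E_\ell$, the triangle inequality gives, for even $0\le s''\le s\le2\ell$,
\begin{equation}
\label{eq:restarts}
\Delta_t(X^{s''},X^s)\le\nu N/2\qquad\text{for }s+2K\le t\le s''+4K+2 .
\end{equation}
We prove \eqref{eq:trap} by induction on $s\ge s'$, together with
\begin{equation}
\label{eq:strong}
\Delta_{s+4K}(X',X^s)\le\nu N/(2D^2).
\end{equation}
Given $t$ as in \eqref{eq:trap}, let $s''<s$ be the even integer with $t-s''\in\{4K+1,4K+2\}$. If $s''\ge s'$, then \eqref{eq:strong} for $s''$ and \eqref{eq:growth} give $\Delta_t(X',X^{s''})\le\nu N/2$. Otherwise $t-s'\le4K$, and \eqref{eq:growth} gives $\Delta_t(X',X^{s'})\le D^{4K}\eta N=\nu N/2$. In both cases \eqref{eq:restarts} yields \eqref{eq:trap}. Now Lem.~\ref{lem:contract}, with $L=K$, $T=s+4K$, and $B=\emptyset$, yields \eqref{eq:strong}.
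\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}]
The claim is trivial for $\zeta\ge1$. By increasing $\gamma$, we may therefore assume that $\zeta<1$ and that $n$ exceeds any given constant. Apply Lem.~\ref{lem:trap} with $\nu=\dl/3$, and require $\bt\le c/2$. Then $\Pr[\mathcal E_\ell]\ge1-\ee^{-cn/2}$ for every $\ell$ allowed in the theorem. It suffices to show that
\[
A=\mathcal E_\ell\cap\{|Z_\ell-nq_\ell|>n\zeta\}
\]
has probability at most $\ee^{-\bt\zeta^2n}$. Suppose it does not. Below, $C$ denotes constants that do not depend on $n$, $\ell$, $\zeta$, or $\bt$.

\emph{A typical sample.} Put $L=\lfloor c_4\ln n\rfloor$, with $c_4>0$ so small that $\Gamma^{6L}$ and $\Gamma_1^L$ are at most $n^{1/4}$. For large $n$ we have $L\ge K$. Let $T=2\ell-1$ and $s=\max(0,2\ell-4L-2)$. Then $T-s\le4L+1$, with equality if $s>0$.

Let $\tilde Z$ be the statistic $Z_\ell$ computed from the restart $X^s$. It is a sum of functions of balls of radius $6L$, and its tree value is $nq_{\ell-s/2}$. By Lem.~\ref{lem:decay}(b), the laws $\mu_t$ and $\mu_{t-2}$ are within $C_0\theta^t$ in total variation, so $|q_\ell-q_{\ell-s/2}|\le C\theta^{4L}$. By Lem.~\ref{lem:local} and \eqref{eq:typical}, with probability at least $1/2$ the sample $\bx$ is $(L,s,T)$-typical, lies in $\mathcal E_\ell$, and satisfies
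\begin{equation}
\label{eq:ref}
|\tilde Z(\bx)-nq_\ell|\le N^{3/4}+C\theta^{4L}n .
\end{equation}
Some such $\bx$ also has the property in Lem.~\ref{lem:convex} for the event $A$. Use that property with the weights $w$ defined from $\bx$ in Appendix~\ref{app:contract}. By (T1) there is $\by\in A$ for which $B=B(\bx,\by)$ satisfies
\begin{equation}
\label{eq:wB}
|B|\le w(B)\le C\big(\sqrt n+\sqrt\bt\,\zeta n\big).
\end{equation}
For small $\bt$ and large $n$, the right side is at most $\nu D^{-2K-3}N$.

\emph{Comparing the two samples.} Let $Y=X^s(\bx)$ and $Y'=X^0(\by)$. Since arcs are identified with sockets, $Y'$ is an array of messages on the graph of $\bx$. Nodes outside $B$ have the same labels and edges in both samples, so at these nodes $Y'$ obeys the update rule of $\bx$. If $s>T-2L$, then $s=0$ and the initial messages agree outside $B$.

We check that $\Delta_t(Y,Y')\le\dl N$ for $t\in I$. Suppose first that $t\ge s+2K$, and choose an even $s_1\ge s$ with $t-s_1\in\{2K,2K+1\}$. Both samples lie in $\mathcal E_\ell$, so
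\[
\Delta_t\big(X^s(\bx),X^{s_1}(\bx)\big)\le\nu N,\qquad
\Delta_t\big(X^0(\by),X^{s_1}(\by)\big)\le\nu N .
\]
At step $t$, the arrays $X^{s_1}(\bx)$ and $X^{s_1}(\by)$ can differ only on arcs whose tails are within distance $2K+1$ of $B$. There are at most $D^{2K+3}|B|\le\nu N$ such arcs. The three bounds add up to $\dl N$. If instead $t<s+2K$, then $s=0$, and the last comparison applies directly with $s_1=0$.

Lem.~\ref{lem:contract} now applies. A variable node contributes equally to $Z_\ell(\by)$ and $\tilde Z(\bx)$ unless it lies in $B$ or receives a differing message at step $T$. Hence
\[
|Z_\ell(\by)-\tilde Z(\bx)|\le|B|+C_3\big(w(B)+\ee^{-c_3L}N\big).
\]
Combining this with \eqref{eq:ref} and \eqref{eq:wB} gives
\[
n\zeta<|Z_\ell(\by)-nq_\ell|\le C\big(\sqrt\bt\,\zeta n+n^{1-a}\big),
\qquad a=\min\{\tfrac14,\ c_3c_4,\ 4c_4\ln(1/\theta)\}.
\]
This is impossible if $C\sqrt\bt\le1/2$ and $\zeta\ge2Cn^{-a}$. The theorem follows by choosing $\bt$ small and $\gamma\ge2C$.
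\end{IEEEproof}

\end{document}
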